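# Sharp Coverage Bounds for Bayes Sets under Size Losses in Log-Concave Models

Claude

*Autonomous unpublished manuscript*

Key Words and Phrases: Confidence sets, Bayes estimation, Berger's paradox, Log-concavity.

AMS Subject Classification: Primary 62C10, Secondary 62F25, 52A40.

## Summary

When a set estimator minimizes a function of volume plus noncoverage, its level is not fixed in advance, and one needs to know how low it can fall. For every continuous size function rising from 0 to 1, we show that the infimum of the posterior coverage of Bayes sets over log-concave posteriors on $\mathbb R^p$ equals the infimum over normal posteriors on $\mathbb R^{2p}$. For the rational size function this infimum is $.883\ldots$ when $p=1$ and $.736\ldots$ when $p=2$, and it decays exponentially in $p$ at a rate we determine. In linear models with $n$ observations, $p$ coefficients, unknown scale and the usual noninformative prior, the rational loss avoids Berger's paradox for all designs and all log-concave errors if and only if $p=1$, $n\ge3$ or $p=2$, $n\ge14$. No fixed size function keeps the coverage away from zero in all dimensions.

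## 1. Introduction

A set estimator $C$ of $\theta\in\mathbb R^p$ should be small and should cover $\theta$. A linear combination of these two criteria leads to Berger's paradox: as the posterior becomes more dispersed, the Bayes set shrinks and eventually vanishes. Casella, Hwang and Robert (1993) showed that, for Student's problem, the paradox can be removed by a loss

$$L(\theta,C)=S[\mathrm{vol}(C)]+\mathbb I(\theta\notin C) \tag{1.1}$$

with a suitable nonlinear *size function* $S$. Kabaila (2013) removed it in the same problem by dividing length by the unknown scale.

Casella, Hwang and Robert (1992), hereafter CHR, studied (1.1) in general and favored the *rational* size function $S(v)=v/(a+v)$, $a>0$. For normal posteriors they found that the coverage of the Bayes set has a positive minimum over $a$. Their computed values in dimensions 1 to 7 are

$$.94,\quad .88,\quad .82,\quad .74,\quad .31,\quad .08,\quad .02 . \tag{1.2}$$

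They asked whether such a bound depends on the distribution, and how nearly a single loss can serve for all problems. We know of no earlier bound of this kind for a nonparametric class of models.

We answer both questions for log-concave models. Whatever the size function, passing from normal to log-concave posteriors costs exactly a doubling of the dimension. Thus the even-numbered entries of (1.2) are sharp distribution-free bounds. The fall at dimension 5, which CHR read as a widening of the range of Bayes sets, marks the return of Berger's paradox. The paradox returns in high dimension for every fixed differentiable size function.

Our geometric tools are known. We use the convexity classes of Borell (1975), their stability under rearrangement (see Milman and Rotem, 2013), a theorem of Ball (1988), and a crossing argument familiar from reliability theory (Barlow and Proschan, 1975). The densities that are least favorable here are also extremal for the concentration of information content (Fradelizi, Madiman and Wang, 2016; Fradelizi, Li and Madiman, 2020). Those papers bound moments and tails, whereas we must locate the global optimum of a criterion that may have several local optima.

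Section 2 proves the coverage bound and applies it to linear models. Section 3 determines when the rational loss is free of the paradox. Section 4 gives a limitation on all size functions in high dimension, and a family that attains it in order of magnitude.

## 2. The Smallest Coverage of a Bayes Set

Throughout, $S:[0,\infty]\to[0,1]$ is continuous and nondecreasing, with $S(0)=0$ and $S(\infty)=1$. For a posterior density $\pi$ with decreasing rearrangement $h$, define its *profile*

$$P(v)=\sup\Big\{\int_C\pi:\ \mathrm{vol}(C)\le v\Big\}=\int_0^v h(w)\,dw .$$

A *Bayes volume* is a maximizer over $[0,\infty]$ of the *gain* $P(v)-S(v)$. The Bayes sets are the sets having a Bayes volume $v$ and posterior probability $P(v)$. The gain vanishes at $0$ and at $\infty$. Dilating $\pi$ by a factor $s$ replaces $P$ by $P(\cdot/b)$, where $b=s^p$.

### 2.1. Least Favorable Posteriors

For $p<n<\infty$, let $\mathcal K(p,n)$ be the class of densities $\pi$ on $\mathbb R^p$ for which $\pi^{-1/n}$ is convex, the value $+\infty$ being allowed. Let $\mathcal K(p,\infty)$ be the class of log-concave densities. Put $g_n(r)=(1+r/n)^{-n}$ and $g_\infty(r)=e^{-r}$. For real $0<k<n\le\infty$, let

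$$Q_{k,n}(v)=\int_0^v g_n(w^{1/k})\,dw\Big/\int_0^\infty g_n(w^{1/k})\,dw .$$

Up to dilation, $Q_{p,n}$ is the profile of the density proportional to $g_n(|\theta|)$, which belongs to $\mathcal K(p,n)$. Also up to dilation, a normal density on $\mathbb R^d$ has profile $Q_{d/2,\infty}$, and a Student density on $\mathbb R^d$ with $\nu$ degrees of freedom has profile $Q_{d/2,(d+\nu)/2}$. Define

$$c_S(k,n)=\inf\big\{Q_{k,n}(v/b):\ b>0,\ v\text{ a Bayes volume of }Q_{k,n}(\cdot/b)\big\}.$$

**Theorem 2.1.** *For every size function $S$ and $p<n\le\infty$, the infimum of the posterior probabilities of all Bayes sets of all $\pi\in\mathcal K(p,n)$ is $c_S(p,n)$. In particular, the infimum over log-concave posteriors on $\mathbb R^p$ equals the infimum over normal posteriors on $\mathbb R^{2p}$.*

It is convenient to work with profiles. Let $\mathcal P(k,n)$ consist of those $P$ for which

$$\psi(r)=h(r^k)^{-1/n}\qquad\big(\psi(r)=-\log h(r^k)\text{ if }n=\infty\big)$$

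is convex on $(0,\infty)$. This class is closed under dilation, and $\psi$ is affine for the dilates of $Q_{k,n}$. Since $\psi$ is nondecreasing, the class grows when $k$ increases or $n$ decreases.

**Lemma 2.2.** *a. The profile of any $\pi\in\mathcal K(p,n)$ lies in $\mathcal P(p,n)$.*

*b. If $P\in\mathcal P(k,n)$, $0<v_0<\infty$ and $P(v_0)=Q_{k,n}(v_0/b)$, then $P(v)\ge Q_{k,n}(v/b)$ for all $v\ge v_0$.*

**Proof.** a. Let $\varphi=\pi^{-1/n}$, or $\varphi=-\log\pi$ if $n=\infty$. By the Brunn–Minkowski inequality, $R(t)=\mathrm{vol}\{\varphi\le t\}^{1/p}$ is concave where it is positive. Hence $\psi(r)=\inf\{t:R(t)\ge r\}$ is convex.

b. Let $D=P-Q_{k,n}(\cdot/b)$. The set where a convex function is at most a given affine function is an interval. So $D'\ge0$ on an interval with endpoints $0\le v_1\le v_2\le\infty$, and $D'<0$ outside it. As $D(0)=D(\infty)=0$, this interval is nonempty, $D<0$ on $(0,v_1]$ and $D>0$ on $[v_2,\infty)$. The zero $v_0$ therefore lies in $(v_1,v_2)$, and $D\ge0$ to its right. □

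**Proof of Theorem 2.1.** Write $Q=Q_{k,n}$. We show that $P(v_0)\ge c_S(k,n)$ for every $P\in\mathcal P(k,n)$ and every Bayes volume $v_0$ of $P$. This is clear if $P(v_0)=1$.

If $0<P(v_0)<1$, choose $b$ with $Q(v_0/b)=P(v_0)$. For $v\ge v_0$, Lemma 2.2 gives

$$Q(v/b)-S(v)\le P(v)-S(v)\le P(v_0)-S(v_0)=Q(v_0/b)-S(v_0).$$

Thus $Q(\cdot/b)$ has a Bayes volume $v'\le v_0$, and $c_S(k,n)\le Q(v'/b)\le P(v_0)$.

If $P(v_0)=0$, then $v_0=0$ and $P\le S$. Fix $v_1$ with $0<P(v_1)<1$. For all large $b$ we have $Q(\cdot/b)\le P$ on $[v_1,\infty)$, by Lemma 2.2. The same holds on $[0,v_1]$, where concavity gives $Q(v/b)\le Q'(0)v/b$ and $P(v)\ge vP(v_1)/v_1$. So $0$ is a Bayes volume of $Q(\cdot/b)$, and $c_S(k,n)=0$.

Taking $k=p$ gives the lower bound. The dilates of $g_n(|\theta|)$ show that it is the infimum. □

The proof also shows that

$$c_S(k,n)\ \text{ is nonincreasing in }k\text{ and nondecreasing in }n. \tag{2.1}$$

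### 2.2. Linear Models

Let $Y=X\theta+\sigma\varepsilon$, where $X$ is $n\times p$ of rank $p$ and $\varepsilon$ has a known, upper semicontinuous, log-concave density $f$ on $\mathbb R^n$. The errors need not be independent or symmetric. If $\sigma$ is known, use the prior $d\theta$ and put $N=\infty$. If $\sigma$ is unknown, assume $n>p$, use the prior $d\theta\,d\sigma/\sigma$, and put $N=n$.

**Theorem 2.3.** *In this model, for any size function $S$:*

*a. Almost surely $\pi(\cdot\mid y)\in\mathcal K(p,N)$, so every Bayes set has posterior probability at least $c_S(p,N)$.*

*b. If the Bayes sets $C_y$ have the form $\{\pi(\cdot\mid y)\ge t(y)\}$ or $\{\pi(\cdot\mid y)>t(y)\}$, then $\Pr_{\theta,\sigma}(\theta\in C_Y)\ge c_S(p,N)$ for all $\theta$ and $\sigma$.*

**Proof.** The priors are right Haar measures. The posterior is therefore almost surely proper, and the frequentist coverage of an equivariant set equals its expected posterior probability (Hora and Buehler, 1966).

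a. For known $\sigma$ the posterior is plainly log-concave. For unknown $\sigma$,

$$\pi(\theta\mid y)\propto B(y-X\theta)^{-n},\qquad B(z)=\Big(\int_0^\infty\tau^{n-1}f(\tau z)\,d\tau\Big)^{-1/n}.$$

Ball's theorem states that $B$ is convex when $f$ is log-concave and integrable with $f(0)>0$ (Ball, 1988; see Brazitikos *et al.*, 2014, Section 2.5, for $f$ not even). If $f(0)=0$, apply it to $f_j(z)=\sup_u f(u)e^{-j|z-u|}$. These functions are positive and log-concave, decay exponentially, and decrease to $f$. Almost surely $y-X\theta\neq0$ for all $\theta$, so $B(y-X\theta)$ is a pointwise limit of convex functions of $\theta$.

b. Write $c=c_S(p,N)$, and let $U(y,\theta)$ be the posterior probability of $\{\theta':\pi(\theta'\mid y)>\pi(\theta\mid y)\}$. If $\theta\notin C_y$, that set contains $C_y$, so $U(y,\theta)\ge c$. Hence $C_y$ contains the equivariant set $\{\theta:U(y,\theta)<c\}$. Under the posterior, $U$ is stochastically no larger than a uniform variable. The equivariant set thus has posterior probability at least $c$, and so has frequentist coverage at least $c$. □

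Bayes sets can always be chosen as in part b when $S$ is strictly concave, as the rational function is. Indeed, the only positive level at which $\pi$ can be flat is its maximum, and the gain is strictly convex over the corresponding range of volumes.

**Example 2.1.** Take a one-way layout with $p$ groups of sizes $n_j$ and independent standard exponential errors. Let $m_j$ be the group minima, and let $T$ be the sum of the excesses of the observations over them. On $\{\theta_j\le m_j\text{ for all }j\}$ put $A(\theta)=\sum n_j(m_j-\theta_j)$. The posterior is proportional to $e^{-A/\sigma}$ for known $\sigma$, and to $(T+A)^{-n}$ for unknown $\sigma$. Its level sets are homothetic simplices, so its profile runs through all dilates of $Q_{p,N}$ as $\sigma$ or $T$ varies.

Part a is therefore sharp for every $n$, $p$ and $S$. With unknown scale, the worst log-concave model with $n$ observations and $p$ coefficients has the same smallest posterior coverage as the Gaussian model with $2n$ observations and $2p$ coefficients.

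## 3. Berger's Paradox

Call $S$ *paradox-free at* $P$ if the Bayes volumes of all dilates $P(\cdot/b)$ lie in $(0,\infty)$ and, for $b<b'$, no Bayes volume at $b$ exceeds one at $b'$. Otherwise call $S$ *paradoxical at* $P$. In the linear model, dilation amounts to multiplying the data (and $\sigma$, if it is known) by a constant.

### 3.1. Relation to Coverage

For $P\in\mathcal P(k,n)$ put $\eta(v)=vh(v)$. With $v=r^k$, we have $\eta^{1/n}=r^{k/n}/\psi(r)$, a strictly concave function divided by a convex one. If $n=\infty$, then $\log\eta=k\log r-\psi(r)$ is strictly concave. In both cases $\eta$ increases strictly up to a *turning point* $\bar v\in(0,\infty)$, and then decreases strictly for as long as it is positive.

For $Q_{k,n}$ the turning point is $\bar v=\bar r^{\,k}$, where $\bar r=kn/(n-k)$. Here and below, formulas are read as limits when $n=\infty$. Write

$$M(k,n)=\bar v\,Q_{k,n}'(\bar v),\qquad q(k,n)=Q_{k,n}(\bar v).$$

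Direct calculation gives

$$M(1,n)=\Big(1-\frac1n\Big)^n,\quad M(2,n)=2\Big(1-\frac1n\Big)\Big(1-\frac2n\Big)^{n-1},\quad M(k,\infty)=\frac{k^ke^{-k}}{\Gamma(k+1)}. \tag{3.1}$$

The first two expressions increase with $n$. The number $q(k,n)$ is the probability that a $\mathrm{Beta}(k,n-k)$ variable, or a $\mathrm{Gamma}(k)$ variable if $n=\infty$, is below its mean. By the median–mean inequality (Groeneveld and Meeden, 1977),

$$q(k,n)\ge\tfrac12\qquad\text{if }k>1\text{ and }n>2k. \tag{3.2}$$

**Lemma 3.1.** *Let $S$ be differentiable on $(0,\infty)$, and write $c_S$, $q$, $M$ for the values at $(k,n)$.*

*a. If $c_S<q$, then $S$ is paradoxical at $Q_{k,n}$.*

*b. If $S$ is strictly increasing and $\sup_v vS'(v)<Mc_S/q$, then for every $P\in\mathcal P(k,n)$ each Bayes volume is at least the turning point of $P$, and $S$ is paradox-free at $P$.*

**Proof.** Write $Q=Q_{k,n}$. Both parts apply the usual interchange argument of monotone comparative statics (Topkis, 1978) to the identity

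$$P(v/b)-P(v'/b)=\int_{v'}^{v}\eta(w/b)\,\frac{dw}{w}. \tag{3.3}$$

a. Some $Q(\cdot/b')$ has a Bayes volume $v_0<b'\bar v$, and we may assume $v_0>0$. Choose $b<b'$ with $v_0<b\bar v$. Then $\eta(w/b)>\eta(w/b')$ for $0<w\le v_0$. By (3.3), the gain at scale $b$ is larger at $v_0$ than at any smaller volume, and its derivative at $v_0$ is positive. So every Bayes volume at $b$ exceeds $v_0$.

b. The hypothesis implies $c_S>0$. By the proof of Theorem 2.1, $0$ is not a Bayes volume of $P$, and hence neither is $\infty$.

Suppose a Bayes volume $v_0=r_0^k$ is below the turning point of $P$. Then $\eta(v_0)=v_0S'(v_0)$. Since $\eta$ is increasing there, the left derivative of $\psi$ satisfies $r_0\psi'(r_0)\le(k/n)\psi(r_0)$, or $r_0\psi'(r_0)\le k$ if $n=\infty$. Equality holds for the dilate $Q(\cdot/b)$ whose turning point is $v_0$. Convexity of $\psi$ therefore gives

$$\frac{h(v)}{h(v_0)}\le\frac{Q'(v/b)}{Q'(v_0/b)},\qquad v\le v_0 .$$

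Integrating over $(0,v_0)$ yields $P(v_0)\le\eta(v_0)\,q/M<c_S$, which is impossible.

Now suppose $b<b'$ have Bayes volumes $v>v'$. Optimality gives

$$P(v/b)-P(v'/b)\ \ge\ S(v)-S(v')\ \ge\ P(v/b')-P(v'/b'),$$

and the middle term is positive. But $v'/b'$ is at least the turning point of $P$. So $\eta(w/b)\le\eta(w/b')$ on $(v',v)$, strictly wherever the left side is positive. This contradicts (3.3). □

### 3.2. The Rational Loss

For $S(v)=v/(a+v)$, changing $b$ is equivalent to changing $a$. Hence $c_S(k,n)$ does not depend on $a$, and we denote it by $c(k,n)$.

**Theorem 3.2.** *Let $S$ be rational, and let $n>p$ be an integer or $\infty$.*

*a. If $p=1$ and $n\ge3$, or $p=2$ and $n\ge14$, then $S$ is paradox-free at every posterior in $\mathcal K(p,n)$. Moreover $c(p,n)=Q_{p,n}(v^*)$, where $v^*$ is the larger root of $vQ_{p,n}'(v)=1/4$.*

*b. For all other $(p,n)$, $S$ is paradoxical at $Q_{p,n}$, and hence in Example 2.1.*

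*c. $S$ is paradox-free at a normal posterior on $\mathbb R^d$ if and only if $d\le4$.*

**Proof.** Take $b=1$ and let $a$ vary. We have $vS'(v)\le1/4$, with equality at $v=a$. If $n>2k$, then $1-Q_{k,n}(v)=o(1/v)$. The maximal gain is then positive, and Bayes volumes are interior critical points. With $v=r^k$, the derivative of the gain has the sign of $W(r)$ minus a constant, where $W(r)=(a+r^k)^2g_n(r)$. In turn, $W'(r)$ has the sign of

$$2kr^{k-1}(1+r/n)-r^k-a. \tag{3.4}$$

For $k=2$ and $n>4$, the maximum of (3.4) is $a_n-a$, where $a_n=4n/(n-4)$. So the critical point is unique when $a\ge a_n$. Define $t\ge1$ by

$$t^2=a_n/\bar v=(n-2)^2/[n(n-4)].$$

a. Let $p=1$ and $n\ge3$. By (3.4), $W$ is strictly unimodal or strictly decreasing. Since $M(1,n)>1/4$, the gain is increasing at $\bar v$. The Bayes volume is therefore the only critical point beyond $\bar v$. It satisfies $\eta\le1/4$, so it is at least $v^*$, and it equals $v^*$ when $a=v^*$. This gives the formula for $c(1,n)$ and shows that $c(1,n)>q(1,n)$. Lemma 3.1b now applies.

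Let $p=2$ and $n\ge14$. Here the gain can have two local maxima. We show in the Appendix that every Bayes volume of $Q_{2,14}$ exceeds its turning point. Thus $c(2,14)\ge q(2,14)$, while $M(2,14)>.2503$. Lemma 3.1b applies to $\mathcal P(2,14)$, which contains $\mathcal P(2,n)$.

In particular, Bayes volumes of $Q_{2,n}$ are at least $\bar v$, and hence at least $v^*$. Since $t^2\le36/35$ and $g_n$ is log-convex,

$$\eta(a_n)\ge M(2,n)\,t^2e^{-2(t-1)}\ge M(2,14)\,e^{-(t-1)^2}>1/4 .$$

So $v^*>a_n$. For $a=v^*$, the critical point $v^*$ is then unique and is the Bayes volume.

b. By Lemma 3.1a it suffices to prove $c(k,n)<q(k,n)$. There are three cases.

*Case $n\le2k$.* The function $v[1-Q_{k,n}(v)]/Q_{k,n}(v)$ is bounded below on $(0,\infty)$ by some $a>0$. For that $a$ we have $Q_{k,n}\le S$, so $c(k,n)=0$.

*Case $k=2$, $5\le n\le13$.* Take $a=a_n$, so that $\bar vS'(\bar v)=t^2/(1+t^2)^2$. For $n\le7$ this is at least $45/196>.229>M(2,7)$. For $8\le n\le13$ it is at least $72/289>.249>M(2,13)$. The gain is thus decreasing at $\bar v$, and its unique critical point lies below $\bar v$.

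*Case $k\ge5/2$, $n>2k$.* By (2.1) and (3.2), it suffices to show $c(5/2,\infty)<1/2$. Take $a=10.4>6\sqrt3$, which makes (3.4) negative for all $r$. The unique critical point solves

$$(a+r^{5/2})e^{-r/2}=\sqrt{a\,\Gamma(7/2)} .$$

The right side exceeds $5.87$, and the left side is below $5.87$ at $r=2.15$. The coverage is therefore less than $\Pr(\chi^2_5\le4.3)<1/2$.

c. For $d\le4$ we have $Q_{d/2,\infty}\in\mathcal P(2,14)$. For $d\ge5$, use the last case of part b. □

**Table 3.1.** Smallest posterior coverage $c(p,n)$ under the rational loss, from Theorem 3.2a, rounded down. The last column corresponds to known scale. Dashes mark paradoxical cases.

| $n$ | 3 | 5 | 10 | 14 | 20 | 50 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $p=1$ | .750 | .821 | .857 | .865 | .871 | .879 | .883 |
| $p=2$ | – | – | – | .593 | .664 | .712 | .736 |

By Theorem 2.3, these numbers are also frequentist guarantees. For instance, with ten observations from any log-concave location-scale family and the prior $d\theta\,d\sigma/\sigma$, the rational Bayes interval has confidence at least $.857$, however $a$ is chosen.

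## 4. Relations Between the Loss and the Dimension

### 4.1. A Bound for All Size Functions

The failure of the rational loss in high dimension cannot be repaired by another fixed choice of $S$.

**Theorem 4.1.** *For every size function $S$, every $k>0$ and all $0<v<v'<\infty$,*

$$c_S(k,\infty)\le1-[S(v')-S(v)]+\frac{\log(v'/v)}{\sqrt{2\pi k}} . \tag{4.1}$$

*Hence, for fixed $S$, the smallest coverage for normal posteriors tends to zero as the dimension grows. If $S$ is differentiable on $(0,\infty)$, it is paradoxical at normal posteriors in all sufficiently large dimensions.*

**Proof.** Write $Q=Q_{k,\infty}$, and assume $c_S(k,\infty)>0$. Let $0<\beta<c_S(k,\infty)$, and choose $b$ with $Q(v'/b)=\beta$. All Bayes volumes exceed $v'$, so the maximal gain is at most $1-S(v')$. By (3.3), the gain at $v$ is at least $\beta-M(k,\infty)\log(v'/v)-S(v)$. Stirling's inequality gives $M(k,\infty)\le(2\pi k)^{-1/2}$, and (4.1) follows.

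For the limit, let $k\to\infty$, and then let $v\to0$ and $v'\to\infty$. The last assertion follows from (3.2) and Lemma 3.1a. □

Suppose we want coverage $1-\alpha>1/2$ for all log-concave posteriors on $\mathbb R^p$. By (4.1), the rise of $S$ from $1/4$ to $3/4$ must occupy a range of log-volume of length at least $(\frac12-\alpha)\sqrt{2\pi p}$. The next result, with $n=\infty$, achieves this coverage with length $2\log3/\gamma$. For fixed $\alpha$ this is also of order $\sqrt p$.

**Theorem 4.2.** *Let $p<n\le\infty$, $0<\alpha<1/2$ and $\gamma=4\alpha(1-\alpha)M(p,n)$. For every $a>0$, the size function $S(v)=v^\gamma/(a+v^\gamma)$ satisfies $c_S(p,n)\ge1-\alpha$ and is paradox-free at every posterior in $\mathcal K(p,n)$.*

**Proof.** Put $F(u)=Q_{p,n}(e^u/b)$, $H(u)=S(e^u)$ and $M=M(p,n)$. The density $F'$ is log-concave with maximum $M$. So $F'/F$ is nonincreasing and $F'/(1-F)$ is nondecreasing. Comparison with the mode gives $F'\ge MF(1-F)$, whereas $H'=\gamma H(1-H)$ with $\gamma<M$.

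It follows that $F>H$ for large $u$. A Bayes volume is therefore interior, and there $F>H$ and $F'=H'$. Consequently

$$F(1-F)\le(\gamma/M)H(1-H)\le\alpha(1-\alpha).$$

The first inequality and $F>H$ force $F>1/2$, and then $F\ge1-\alpha$. Finally $\sup vS'(v)=\gamma/4<M/4$, so Lemma 3.1b applies. □

### 4.2. The Rate for the Rational Loss

For $0\le z\le1$, let $w(z)$ be the root larger than 2 of $w-2\log w=2-z$. Then $w(z)>3.5$. The function $\log[zw(z)]+2-2z$ tends to $-\infty$ at $0$ and is positive on $[1/3,1]$. Its derivative $1/z-1/(w-2)-2$ is positive on $(0,1/3]$. It thus has a single zero, $z_*\approx.0269$. Put $J(z)=ze^{1-z}$.

**Theorem 4.3.** *For the rational size function, $c(k,\infty)^{1/k}\to J(z_*)\approx.0711$ as $k\to\infty$.*

**Proof.** Let $0\le z<1$, $x=e^{z-1}$ and $w=w(z)$. Then $J(z)=z/x$ and $J(w)=x/w$, so

$$J(z)-x/w\ \text{ has the sign of }\ z-z_* . \tag{4.2}$$

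Write $v=(kt)^k$, $a=(kx_k)^k$ and $Q=Q_{k,\infty}(v)$, and let $V_k$ be the maximal gain. Chernoff's bound gives $Q\le J(t)^k$ for $t\le1$, and $1-Q\le J(t)^k$ for $t\ge1$. Also $Q\ge vQ'(v)\ge J(t)^k/(3\sqrt k)$ for $k\ge1$.

Suppose $x_k\to x$. For fixed $0<t<z$ we have $J(t)>t/x$, and the gain is at least $J(t)^k/(3\sqrt k)-(t/x_k)^k$. For fixed $t>w$ we have $J(t)<x/t$, and the gain is eventually at least $\frac12(x_k/t)^k-J(t)^k$. Hence

$$\liminf V_k^{1/k}\ge\max\{J(z),\,x/w\}. \tag{4.3}$$

For any sequence $x_k$, let $(kt_k)^k$ be Bayes volumes. Taking $k$th roots in $Q'(v)=S'(v)$ gives

$$e^{1-t_k}\max(x_k,t_k)^2/x_k\to1 . \tag{4.4}$$

For the upper bound, fix $z\in(z_*,1)$ and take $x_k=x=e^{z-1}$. By (4.4), a limit point of $t_k$ is $z$, or $w$, or a point of $(x,1)$. The last would make the gain tend to $-1$. The value $w$ contradicts (4.2) and (4.3), because $V_k\le(x/t_k)^k$. So $t_k\to z$ and $\limsup c(k,\infty)^{1/k}\le J(z)$. Now let $z\downarrow z_*$.

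For the lower bound, suppose that along a subsequence some Bayes sets have $\lim Q^{1/k}<J(z_*)$. By the lower bound on $Q$ and the monotonicity of $Q$, we may assume $t_k\to z<z_*$. Since $Q\to0$ and the gain is positive, eventually $t_k<x_k$. Then (4.4) gives $x_k\to x=e^{z-1}$. But $V_k\le J(t_k)^k$ and $J(z)<x/w$, contradicting (4.3). □

For normal posteriors, where $k=d/2$, the rate per dimension is $J(z_*)^{1/2}\approx.267$. This is already visible in the last three entries of (1.2). The proof also measures the paradox. In high dimension, while the posterior variance grows by a factor of about $e^{1-z_*}\approx2.65$, the radius of the Bayes ball falls to about $.267$ of its former value.

## 5. Conclusion

For log-concave models, the smallest posterior coverage of Bayes sets under any size loss can be read from a single Gaussian problem of twice the dimension. This supports the rational loss for one parameter, and for two when the scale is known or there are at least fourteen observations. In those cases it gives a confidence guarantee with no calibration of $a$, and it never shrinks the set as the posterior is dilated.

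Outside those cases the paradox occurs already with exponential errors. A loss meant to guarantee a fixed level above one half in every dimension must depend on the dimension, and must spread its penalty over a range of log-volume of order $\sqrt p$. Our sharpness statements concern posterior coverage. With unknown scale, the best constant in the frequentist bound of Theorem 2.3b remains open.

## Appendix

**Lemma A.1.** *Under any rational size function, every Bayes volume of $Q_{2,14}$ exceeds its turning point.*

**Proof.** Put $y=6r/7$ and rescale $a$. The turning point is then $y=2$, and the gain is

$$G_a(y)=F(y)-\frac{y^2}{a+y^2},\qquad F(y)=1-\Big(1+\frac{13y}{12}\Big)\Big(1+\frac y{12}\Big)^{-13},$$

with $F'(y)=\frac{13}{12}\,y\,(1+y/12)^{-14}$. The point $y=0$ is not optimal, since the maximal gain is positive. Nor is $y=2$, since $M=M(2,14)=\frac{13}7(\frac67)^{13}>\frac14$.

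For $0<y<y'$ we have

$$\frac{y'^2}{a+y'^2}-\frac{y^2}{a+y^2}=\frac{y'^2-y^2}{y^2+y'^2+a+y^2y'^2/a}\le\frac{y'-y}{y'+y}, \tag{A.1}$$

and the left side decreases in $a$ for $a\ge yy'$. We treat three ranges of $y$.

*Range $.8\le y<2$.* Write $y=2z$ and take $y'=2/z$. By (A.1), it suffices to show that

$$D(z)=F(2/z)-F(2z)-\frac{1-z^2}{1+z^2}>0,\qquad .4\le z<1 .$$

Let $E(y)=yF'(y)$ and $\xi=z+1/z-2\in(0,.9]$. The arithmetic–geometric mean inequality gives

$$-zD'(z)=E(2/z)+E(2z)-\Big(1+\frac\xi2\Big)^{-2}\ge4M\Big(1+\frac{6\xi}{49}\Big)^{-7}-\Big(1+\frac\xi2\Big)^{-2}.$$

The function $2\log(1+\xi/2)-7\log(1+6\xi/49)$ vanishes at $0$ and exceeds $.01$ at $.9$. Its derivative has the sign of $14-30\xi$, so it is nonnegative on $[0,.9]$. Since $4M>1$, we get $D'<0$. As $D(1)=0$, it follows that $D>0$.

*Range $.3\le y\le.8$.* Take $y'=6$. The function $F(y)+(6-y)/(6+y)$ is convex on $[0,12/13]$. Its values at $.3$ and $.8$ are below $.944$ and $.959$, while $F(6)>.961$. By (A.1), $G_a(6)>G_a(y)$.

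*Range $0<y\le.3$.* On $[0,1]$ we have $(1+y/12)^7\ge1+7y/12\ge1+y^2/1.8$. Hence

$$G_{1.8}'(y)\le\frac{(3.51-3.6)\,y}{(1.8+y^2)^2}<0,$$

and $G_{1.8}(y)<0$. If $a\le1.8$, then $G_a(y)\le G_{1.8}(y)<0$. If $a\ge1.8$, then $a\ge6y$, and the monotonicity noted after (A.1) gives

$$G_a(6)-G_a(y)\ge G_{1.8}(6)-G_{1.8}(y)>F(6)-\tfrac{20}{21}>0 .$$

No $y\in[0,2]$ is therefore optimal. □
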